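\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb,dsfont,bm,enumerate}
\usepackage[margin=3cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\newcommand{\id}{\mathds{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\sa}{\mathsf{a}}
\newcommand{\sbb}{\mathsf{b}}
\newcommand{\scc}{\mathsf{c}}
\newcommand{\se}{\mathsf{e}}
\newcommand{\br}{\bm{\rho}}
\newcommand{\bs}{\bm{\sigma}}
\newcommand{\MPS}{\mathrm{MPS}}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}

\begin{document}

\title{Transforming quantum dichotomies with finite quantum memory}
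\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many copies of one pair of quantum states can be turned into copies of another pair, the first state approximately and the second exactly, at a rate given by the ratio of their Umegaki relative entropies. We ask what a device can achieve if it reads and writes the copies one at a time, in a fixed order, with unlimited classical memory but finite quantum memory. For full-rank states and vanishing error, we show that the optimal rate is the infimum of the same ratio over \emph{all} quantum relative entropies, that is, over all additive and monotone extensions of the Kullback--Leibler divergence. The theory is therefore irreversible, however large the finite memory is. We then determine the order of the memory that restores reversibility, at any constant error and assuming only that the second state of each pair has full rank. With $n$ input copies and at most $\nu\log\log n$ qubits, where $\nu<\frac12$, preparing a pair from a commuting pair costs exactly its Belavkin--Staszewski relative entropy. With $\log\log n+\omega(1)$ qubits the unrestricted rate is achievable. If the first target state is pure, the former statement holds for all $\nu<1$, so the threshold is sharp. We discuss the consequences for the resource theory of athermality.
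\end{abstract}

\section{Introduction}

The comparison of statistical experiments goes back to Blackwell~\cite{blackwell}. Its simplest quantum instance concerns \emph{dichotomies}, or pairs of states, and asks when one channel maps $(\rho_1,\sigma_1)$ to $(\rho_2,\sigma_2)$. The asymptotic version of this question has a simple answer. Following Matsumoto~\cite{matsumoto}, Buscemi, Sutter and Tomamichel~\cite{bst}, and independently Wang and Wilde~\cite{wangwilde}, considered channels that map $\sigma_1^{\otimes n}$ to $\sigma_2^{\otimes m}$ exactly and $\rho_1^{\otimes n}$ to $\rho_2^{\otimes m}$ with a small error. They found that the best ratio $m/n$ tends to $D(\rho_1\|\sigma_1)/D(\rho_2\|\sigma_2)$, where $D$ is the Umegaki relative entropy. Dichotomies are thus reversibly interconvertible. When the $\sigma_i$ are Gibbs states, this says that the free energy provides the only asymptotic second law. Corrections beyond first order are studied in~\cite{lipka}.

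The channel constructed in~\cite{bst} measures all inputs jointly and prepares all outputs jointly. A machine, on the other hand, processes a stream of systems and can keep only a limited amount of quantum information while doing so. One might expect a large enough machine to come close to the same rate by working in blocks. However, blocks of fixed size leave a fixed error each, and these errors accumulate along the stream. It is therefore not clear that the reversible theory is a limit of what finite machines can do.

We show that it is not. We consider devices that read and write systems in a fixed order, and we limit only the quantum memory that they carry from one step to the next. For full-rank states and vanishing error, the best rate over all finite memories is
\begin{align}\label{eq:intro}
R^{\mathrm{fin}}=\inf_{\DD}\frac{\DD(\rho_1\|\sigma_1)}{\DD(\rho_2\|\sigma_2)}\,,
\end{align}
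where $\DD$ runs over all functions that are additive, satisfy data processing, and equal the Kullback--Leibler divergence on commuting states. The smallest such function is $D$, and the largest is the Belavkin--Staszewski relative entropy $\widehat D$~\cite{bs,matsumoto}. Further examples are due to Mosonyi, Bunth and Vrana~\cite{mbv}, and Roy~\cite{roy} has recently described the whole family by complex interpolation. Formula~\eqref{eq:intro} gives this family an operational meaning: it is a complete set of second laws for finite machines.

We also ask how fast the memory has to grow with $n$ for $D$ to take over. Here the $\rho_i$ may have any rank, and the error may be any constant below one. From a commuting source the optimal rate remains $D(\rho_1\|\sigma_1)/\widehat D(\rho_2\|\sigma_2)$ up to $\nu\log\log n$ qubits, for any $\nu<\frac12$, and for any $\nu<1$ if $\rho_2$ is pure. This rate needs no quantum memory at all, so in this range the memory gives no advantage. In contrast, $\log\log n+\omega(1)$ qubits suffice for the rate of~\cite{bst}, from any source.

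The earlier result closest to ours is Matsumoto's theorem that $\widehat D$ is the least classical relative entropy from which a dichotomy can be prepared exactly~\cite{matsumoto}. Regula, Lami, Berta and Tomamichel~\cite{rlbt} obtained $\widehat D$ as an asymptotic rate by measuring errors with maximal quantum extensions of classical distances. We keep the ordinary trace distance and restrict the device instead. It matters that the error refers to the whole output. If only single-copy marginals are prescribed, a finite catalyst suffices to follow $D$~\cite{shiraishi}; see~\cite{rubboli} for limits on such catalysts and~\cite{li} for memory costs of sequential preparation. Classical statistics with finite memory was studied by Hellman and Cover~\cite{hellman}.

We proceed in the following order. Section~\ref{sec:prelim} defines the model and collects known facts. Section~\ref{sec:mps} contains our main technical tools, which are inequalities for states of small bond dimension. In Section~\ref{sec:cond} we derive sufficient and necessary conditions for transformations with finite memory. Section~\ref{sec:rates} presents the two main results, Theorems~\ref{th:rate} and~\ref{th:threshold}. We apply them to thermodynamics in Section~\ref{sec:app} and close with open questions in Section~\ref{sec:disc}.

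\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

All spaces have finite dimension and logarithms are binary. We write $T(\rho,\tau):=\frac12\|\rho-\tau\|_1$, and $\|\cdot\|$ denotes the operator norm. A \emph{dichotomy} $\sa=(\rho,\sigma)$ is a pair of states with $\sigma$ invertible. It is \emph{faithful} if $\rho$ is invertible too, and \emph{classical} if the states commute. Tensor products are taken componentwise. A channel $\cE$ \emph{transforms $\sa_1=(\rho_1,\sigma_1)$ into $\sa_2=(\rho_2,\sigma_2)$ with error $\eps$} if
\begin{align}
\cE(\sigma_1)=\sigma_2\qquad\text{and}\qquad T(\cE(\rho_1),\rho_2)\le\eps\,.
\end{align}
We write $\sa_1\succeq\sa_2$ if this is possible with $\eps=0$.

Let $\psi$ be a pure state on a chain of $N$ sites. Its marginal on an interval $I$ is $\psi_I$, and its marginal on the first $t$ sites is $\psi_t$. It has \emph{bond dimension} at most $\chi$ if every $\psi_t$ has rank at most $\chi$. The set of mixtures of such states is $\MPS_\chi$. For a product operator $M$, the product of its factors in $I$ is $M_I$.

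\subsection{Relative entropies and their properties}

We use $D_{\max}(\rho\|\sigma):=\inf\{y:\rho\le2^y\sigma\}$ and
\begin{align}
D(\rho\|\sigma):=\tr\rho(\log\rho-\log\sigma)\,,\qquad \widehat D(\rho\|\sigma):=\tr\rho\log\big(\rho^{1/2}\sigma^{-1}\rho^{1/2}\big)\,.
\end{align}
We have $D\le\widehat D$, with equality only for classical dichotomies~\cite{hiaipetz,hiaimosonyi}.

For $\rho\ge0$ and $\sigma>0$, not necessarily normalized, diagonalize $\sigma^{-1/2}\rho\,\sigma^{-1/2}=\sum_x\lambda_x\proj x$. Put $q_x:=\langle x|\sigma|x\rangle$, $p_x:=\lambda_xq_x$ and $\phi_x:=\sigma^{1/2}\proj x\sigma^{1/2}/q_x$. Then
\begin{align}\label{eq:reverse}
\rho=\sum_xp_x\phi_x\,,\qquad\sigma=\sum_xq_x\phi_x\,,\qquad \sum_xp_x\log\lambda_x=\widehat D(\rho\|\sigma)\,.
\end{align}
The classical pair $(p,q)$ is Matsumoto's \emph{reverse test}~\cite{matsumoto}.

A \emph{quantum relative entropy} is a real function $\DD$ on faithful dichotomies such that
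\begin{enumerate}[(i)]
\item $\sa\succeq\sbb$ implies $\DD(\sa)\ge\DD(\sbb)$;
\item $\DD(\sa\otimes\sbb)=\DD(\sa)+\DD(\sbb)$;
\item $\DD(\scc)=D(\scc)$ whenever $\scc$ is classical.
\end{enumerate}
No continuity is assumed. Both $D$ and $\widehat D$ are examples. By the Hiai--Petz theorem~\cite{hiaipetz}, measurements on $\sa^{\otimes j}$ yield classical dichotomies of relative entropy $jD(\sa)-o(j)$. Together with~\eqref{eq:reverse}, this gives $D\le\DD\le\widehat D$ for every $\DD$.

We need the following results on unrestricted channels.

\begin{proposition}[{\cite[Theorems 3.4 and 4.1]{bst}}]\label{prop:bst}
\leavevmode
\begin{enumerate}[(i)]
\item Consider two sequences of dichotomies whose sandwiched R\'enyi divergences of order $\alpha$, divided by $n$, converge to functions continuous at $\alpha=1$. If the first limit is strictly larger at $\alpha=1$, then for some $\gamma>0$ and all large $n$ the first sequence can be transformed into the second with error $2^{-\gamma n}$.
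\item Let $\eps\in(0,1)$ and $D(\sa_2)>0$. The largest $m/n$ such that $\sa_1^{\otimes n}$ can be transformed into $\sa_2^{\otimes m}$ with error $\eps$ converges to $D(\sa_1)/D(\sa_2)$.
\end{enumerate}
\end{proposition}

We apply (i) only to classical dichotomies. After dephasing the input and the output, the channel is then a stochastic map.

\subsection{Streaming channels}

A \emph{streaming channel with memory $\chi$} maps $n$ input systems to $m$ output systems in $n+m$ steps. It has a quantum register of dimension $\chi$, that is, $\log\chi$ qubits, which starts in a fixed state. A reading step applies an instrument from the register and the next input system to the register. A writing step applies an instrument from the register to the register and the next output system, which is not touched again. The two kinds of steps may be interleaved in any order fixed in advance. Each instrument has finitely many outcomes and may depend on $n$, on the step, and on all earlier outcomes. At the end, the register and the outcomes are discarded. We use three properties of this model.
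\begin{enumerate}[(S1)]
\item Refining all outcomes and measuring the register at the end gives Kraus operators that have bond dimension at most $\chi$, when viewed as vectors on the $n+m$ sites in time order. In particular, a mixture of pure product states is mapped into $\MPS_\chi$.
\item Every state in $\MPS_\chi$ can be written with memory $\chi$~\cite{schoen}.
\item Outputs can be discarded at no cost. Groups of a fixed number of inputs or outputs can be buffered and treated as single systems, at the cost of a constant factor in $\chi$.
\end{enumerate}

\subsection{Symmetric states and polynomials}

We call an operator on $(\mathbb C^d)^{\otimes n}$ \emph{symmetric} if it commutes with all permutations of the factors. Let $P_\lambda$ be the isotypic projector of the Young diagram $\lambda$. The corresponding irreducible representation of the symmetric group has dimension $m_\lambda=2^{nH(\lambda/n)+O(\log n)}$, where $H$ is the entropy. The operator
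\begin{align}
\Omega:=\sum_\lambda P_\lambda/m_\lambda
\end{align}
commutes with all symmetric operators and has trace at most $(n+1)^{d^2}$. Every symmetric state is at most $\Omega$, because its eigenvalues on $P_\lambda$ have multiplicity at least $m_\lambda$. Likewise, a state on two such spaces that is invariant under separate permutations of each is at most $\Omega\otimes\Omega$. For symmetric $X\ge0$, the de Finetti reduction~\cite{ckr} gives
\begin{align}\label{eq:definetti}
\|X\|\le(n+1)^{d^2}\max_{S\text{ state}}\tr XS^{\otimes n}\,.
\end{align}

We also use de Wolf's bound~\cite{dewolf} on the approximate degree of threshold functions, in the following form. There is $c_0\in(0,1)$ such that, for $\kappa\in(0,1)$, $t=o(K)$ and large $K$, some real polynomial $f$ of degree at most $\kappa K$ satisfies
\begin{align}\label{eq:poly}
f(j)\in[0,1]\quad\text{and}\quad|f(j)-1_{\{j\le t\}}|\le2^{-c_0\kappa^2K}\qquad\text{for }j=0,\dots,K\,.
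\end{align}
By Newton's forward difference formula, $f(x)=\sum_{j\le\kappa K}f_j\binom xj$ with $|f_j|\le2^j$.

\section{Inequalities for states of small bond dimension}\label{sec:mps}

We want to bound the expectation of a product operator from below in terms of local data. Our method is to remove the sites of the chain from right to left, keeping a state $X_t\le2^y\psi_t$ on those that remain. Each removal may increase $y$. The following lemma lets us undo this increase at most positions.

\subsection{A short list of nearly optimal states}

\begin{lemma}\label{lem:list}
Let $\tau$ be a state of rank at most $\chi$, let $M_1,\dots,M_r>0$, and put $g:=\log((r+1)\chi^2)$. There is a list $\cL$ of at most $\chi^r$ states with the following property. For every state $X$ with $D_{\max}(X\|\tau)<\infty$, some $\xi\in\cL$ satisfies
\begin{align}
D_{\max}(\xi\|\tau)\le D_{\max}(X\|\tau)+g\qquad\text{and}\qquad\tr\xi M_i\le2^g\tr XM_i\quad\text{for all }i\,.
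\end{align}
\end{lemma}

\begin{proof}
Compress all operators to the support of $\tau$, whose dimension we may take to be $\chi$. Put $M_0:=\tau^{-1}$ and $M(z):=\sum_{i=0}^rz_iM_i$. The adjugate of $M(z)$ is a homogeneous polynomial of degree $\chi-1$ in $z$, so it has at most $\chi^r$ matrix coefficients. These are positive semidefinite. Indeed, write $M(z)=\sum_lz_{i(l)}\proj{e_l}$ with unnormalized vectors $e_l$. The Cauchy--Binet formula gives
\begin{align*}
\langle v|\adj M(z)|v\rangle&=\det\big(M(z)+\proj v\big)-\det M(z)\\
&=\sum_{|S|=\chi-1}\big|\det\big(v,(e_l)_{l\in S}\big)\big|^2\prod_{l\in S}z_{i(l)}\,.
\end{align*}
Let $\cL$ consist of the nonzero coefficients, normalized to unit trace.

Given $X$, choose $z_i:=1/\tr XM_i$. Then $\tr XM(z)=r+1$, and so $\tr M(z)^{-1}\ge1/(r+1)$. The state proportional to $M(z)^{-1}$ is a mixture of elements of $\cL$, and its expectation of $M(z)$ is at most $(r+1)\chi$. Hence some $\xi\in\cL$ satisfies $\tr\xi M_i\le(r+1)\chi\tr XM_i$ for $i=0,\dots,r$. For $i=0$, combine this with $\xi\le(\tr\xi\tau^{-1})\,\tau$ and $\tr X\tau^{-1}\le\chi\,2^{D_{\max}(X\|\tau)}$.
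\end{proof}

\subsection{Fixed bond dimension}

\begin{proposition}\label{prop:product}
Fix $\chi,r,k_0\in\mathbb N$, $c\ge1$ and $\delta\in(0,1)$. There is $k_1$ such that the following holds for $N\ge2k_1$. Let $\psi$ be a pure state on $N$ sites with bond dimension at most $\chi$. Let $M_1,\dots,M_r$ be product operators whose factors lie between $2^{-c}\id$ and $2^c\id$. Then there are $k\in[k_0,k_1]$, a partition of the chain into intervals $I$ of length $k$ (the first and last may be shorter), and states $Y_I\le2^{\delta k}\psi_I$ such that
\begin{align}\label{eq:product}
\sum_I\log\tr Y_IM_{i,I}\le\log\tr\psi M_i+\delta N\qquad\text{for all }i\,.
\end{align}
\end{proposition}

\begin{proof}
Put $\theta:=\delta/(54rc^2)$. For a state $X$ on the first $t$ sites, let $v_i(X):=\log\tr XM_{i,[1,t]}$. Let $\cL_t$ be the list of Lemma~\ref{lem:list} for $\psi_t$ and these $r$ operators. Call $t$ \emph{regular at scale $k$} if none of the numbers
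\begin{align*}
D_{\max}(\xi\|\psi_t)\,,\qquad\max_i|v_i(\xi)-v_i(\xi')|\qquad(\xi,\xi'\in\cL_t)
\end{align*}
lies in $(\theta k,2k/\theta]$. There are at most $2\chi^{2r}$ such numbers, and $t=0$ is always regular.

Fix $\lceil2\chi^{2r}/\theta\rceil$ scales $k\ge\max\{k_0,g/\theta\}$ for which these ranges are disjoint, and let $k_1$ be the largest. At one of these scales, at most $\theta N$ positions are irregular. Some residue class modulo this $k$ then contains at most $\theta N/k$ irregular positions. We cut the chain at that class.

Starting from $X_N:=\psi$, we construct states $X_t\le2^{\theta k}\psi_t$ at the cuts. Suppose that $X_t$ is given and that $I=(s,t]$ is the next interval. Let $Y_I$ be the marginal of $X_t$ on $I$, so that $Y_I\le2^{\delta k}\psi_I$. Put $u_i:=\log\tr Y_IM_{i,I}\in[-ck,ck]$.

\emph{Case 1: $s$ is irregular.} Take $X_s:=\tr_IX_t$. Then $v_i(X_s)\le v_i(X_t)+ck$.

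If $s$ is regular, consider the states $X^{(j)}:=2^{-u_j}\tr_I(X_tM_{j,I})$. They satisfy
\begin{align*}
v_j(X^{(j)})=v_j(X_t)-u_j\qquad\text{and}\qquad X^{(j)}\le2^{2ck}\tr_IX_t\,.
\end{align*}
Let $\xi_j\in\cL_s$ be the state that Lemma~\ref{lem:list} assigns to $X^{(j)}$. Since $g\le\theta k$, we have $v_i(\xi_j)\le v_i(X_t)+4ck$ for all $i$, and $D_{\max}(\xi_j\|\psi_s)\le4ck$. Regularity improves the last bound to $\theta k$. Hence each $\xi_j$ is an admissible choice for $X_s$.

\emph{Case 2: $v_i(\xi_j)\le v_i(X_t)-k/\theta$ for some $i,j$.} Take $X_s:=\xi_j$.

\emph{Case 3: there are no such $i,j$.} The vectors $v(\xi_j)$ then differ by at most $4ck+k/\theta\le2k/\theta$ in each coordinate. By regularity they differ by at most $\theta k$. Take $X_s:=\xi_1$. For every $i$,
\begin{align*}
v_i(X_s)\le v_i(\xi_i)+\theta k\le v_i(X_t)-u_i+2\theta k\,.
\end{align*}

There are at most $2N/k$ steps. The sum $\sum_iv_i$ starts at no more than $rcN$ and ends at zero. It grows by at most $4rck$ in any step, and by at most $4rck-k/\theta$ in Case~2. Thus Case~2 occurs at most $9rc\theta N/k$ times. Finally, $v_i(X_s)+u_i-v_i(X_t)$ is at most $5ck$ in Cases~1 and~2, and at most $2\theta k$ in Case~3. Its sum over all steps is therefore at most $(5c+45rc^2+4)\theta N\le\delta N$. The terms $v_i$ telescope, and we obtain~\eqref{eq:product}.
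\end{proof}

\subsection{Growing bond dimension}

For two operators of a special form, the method gives bounds that are polynomial in $\chi$. The averaging over levels used below is similar in spirit to potential arguments for approximate counting~\cite{wang}. Let $E,F$ be operators on one site, not necessarily Hermitian, with $E+F=\id$ and $\|E\|^2,\|F\|^2\le2^c$ for some $c\ge0$. For $\alpha,\beta>0$ put
\begin{align}
A:=E^\dagger E+2^{\alpha}F^\dagger F\,,\qquad B:=E^\dagger E+2^{-\beta}F^\dagger F\,.
\end{align}

\begin{lemma}\label{lem:walk}
Let $\psi$ be a pure state on $N$ sites with bond dimension at most $\chi$. Let $J\in\mathbb N$, $h:=\log(12\chi^2)$ and $L:=J(c+h)$. For a partition of the chain into intervals $w$, write $A_w:=A^{\otimes w}$. Then
\begin{align}
\log\tr\psi B^{\otimes N}+\frac\beta\alpha\sum_w\big(L+\log\tr\psi A_w\big)&\ge-N\Big(h+\frac{\beta h}\alpha+\frac{\beta\chi^2}J\Big)\,,\label{eq:walk1}\\
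\log\tr\psi B^{\otimes N}+\beta\,2^{L+2}\sum_{t=1}^N\tr\psi(F^\dagger F)_t&\ge-N\Big(h+\frac{\beta\chi}J\Big)\,.\label{eq:walk2}
\end{align}
\end{lemma}

\begin{proof}
We start with~\eqref{eq:walk1}. Let $A^{(t)}$ be the product of $A$ over the sites $s\le t$ of the interval containing $t$. Let $\cL_t$ be the list of Lemma~\ref{lem:list} for $\psi_t$ and the operators $B^{\otimes t}$ and $A^{(t)}$, so that $g=h-2$. Call $t$ \emph{bad} for a level $y$ if
\begin{align*}
y-c-2<D_{\max}(\xi\|\psi_t)\le y+h-2\qquad\text{for some }\xi\in\cL_t\,.
\end{align*}
These ranges are disjoint for the levels $y=j(c+h)$ with $1\le j\le J$. We can thus fix a level $y\le L$ with at most $N\chi^2/J$ bad positions.

Starting from $X_N:=\psi$, we construct states $X_t\le2^y\psi_t$. We repeatedly use $E^\dagger E+F^\dagger F\ge\frac12\id$. If $t$ is bad, we trace out site $t$. Otherwise we replace $X_t$ by the state $\xi$ of Lemma~\ref{lem:list}, which then satisfies $\xi\le2^{y-c-2}\psi_t$. We choose $K\in\{E,F\}$, acting on site $t$, with $\tr\xi K^\dagger K\ge\frac14$, and put
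\begin{align*}
X_{t-1}:=\frac{\tr_t(\xi K^\dagger K)}{\tr\xi K^\dagger K}\le2^{c+2}\tr_t\xi\le2^y\psi_{t-1}\,.
\end{align*}

Consider the logarithms of the expectations of $B^{\otimes t}$ and $A^{(t)}$. When we pass from $X_t$ to $X_{t-1}$ and drop the factors on site $t$, they increase by at most
\begin{align*}
(h,\,h)\ \text{ if }K=E\,,\qquad(h+\beta,\,h-\alpha)\ \text{ if }K=F\,,\qquad(1+\beta,\,1)\ \text{ if $t$ is bad}\,.
\end{align*}
Hence $\Phi_t:=\log\tr X_tB^{\otimes t}+\frac\beta\alpha\log\tr X_tA^{(t)}$ increases by at most $h+\beta h/\alpha$ per step, plus $\beta$ at bad positions. Whenever we enter a new interval $w$ from the right, it also acquires the term $\frac\beta\alpha\log\tr X_tA_w\le\frac\beta\alpha(L+\log\tr\psi A_w)$. Since $\Phi_0=0$, this proves~\eqref{eq:walk1}.

For~\eqref{eq:walk2} we use the lists for $B^{\otimes t}$ alone. They have at most $\chi$ elements, so some level has at most $N\chi/J$ bad positions. We also declare $t$ bad if $\tr\psi(F^\dagger F)_t>2^{-L-2}$. At all other positions $\tr\xi F^\dagger F\le\frac14$, so we may choose $K=E$. Summing the increments of $\log\tr X_tB^{\otimes t}$ gives the claim.
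\end{proof}

To allow a constant error, we remove atypical components by testing a sample of the systems, as in~\cite{bouman}.

\begin{lemma}\label{lem:sample}
Let $T(\tilde\rho,\rho^{\otimes K})\le\eps<1$ and $\delta\in(0,\frac13)$, and let $O\ge0$ act on one system. There is an event of probability at least $(1-\eps)/2$ in $\tilde\rho$, determined by measuring $O$ on a fixed set of at most $3\delta K$ systems, such that the conditional state $\omega$ of the other systems satisfies
\begin{align}
\sum_w\tr\omega\,O_w\le\frac{24}{\delta(1-\eps)^2}\big(K\tr\rho\,O+\|O\|\big)\,.
\end{align}
\end{lemma}

\begin{proof}
Measure $O$ on all systems and let $\Sigma$ be the sum of the outcomes. Put $\Theta:=2K\tr\rho\,O/(1-\eps)$. By Markov's inequality for $\rho^{\otimes K}$, the event $\Sigma\le\Theta$ has probability at least $(1-\eps)/2$ in $\tilde\rho$. For every set $S$, it implies the event $G_S$ that the outcomes in $S$ sum to at most $\Theta$.

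Now include each system in $S$ independently with probability $\delta$. For fixed outcomes with $\Sigma>2\Theta/\delta$, Chebyshev's inequality gives $\Pr_S[G_S]\le4\|O\|/(\delta\Sigma)$. The mean of $\Sigma\,1_{G_S}$ is therefore at most $(2\Theta+4\|O\|)/\delta$. By Markov's inequality, some $S$ with $|S|\le3\delta K$ attains at most three times this bound. It remains to divide by $\Pr[G_S]$.
\end{proof}

The next proposition is a converse equipartition property for smoothing over $\MPS_\chi$.

\begin{proposition}\label{prop:aep}
Let $(\rho,\sigma)$ be a dichotomy, $\eps<1$ and $r<\widehat D(\rho\|\sigma)$. Let $\nu<\frac12$, or $\nu<1$ if $\rho$ is pure. For large $m$ and $\chi\le(\log m)^\nu$, every $\tilde\rho\in\MPS_\chi$ with $T(\tilde\rho,\rho^{\otimes m})\le\eps$ satisfies $D_{\max}(\tilde\rho\|\sigma^{\otimes m})\ge rm$.
\end{proposition}

\begin{proof}
We may assume $r>0$. Since $r$ can be increased slightly, it suffices to prove the bound $(r-O(\delta))m$ for every small $\delta>0$, with an implied constant that depends only on $\rho$, $\sigma$ and $r$. Write $y:=D_{\max}(\tilde\rho\|\sigma^{\otimes m})$.

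We regard $k:=\lceil h/\delta\rceil$ consecutive copies as one site. In the notation of~\eqref{eq:reverse}, let $\Pi$ project onto the strings with $\lambda_{x_1}\cdots\lambda_{x_k}\ge2^{rk}$, and put
\begin{align*}
E:=(\sigma^{1/2})^{\otimes k}\,\Pi\,(\sigma^{-1/2})^{\otimes k}\,,\qquad F:=\id-E\,.
\end{align*}
We can take $c=O(k)$. The expectations of $E^\dagger E$ and $F^\dagger F$ in $\rho^{\otimes k}$ are the probabilities of this set of strings and of its complement under $p^{\otimes k}$. The same holds for $\sigma^{\otimes k}$ and $q^{\otimes k}$. The set has probability at most $2^{-rk}$ under $q^{\otimes k}$. By Hoeffding's inequality, its complement has probability at most $2^{-sk}$ under $p^{\otimes k}$, for some $s>0$ independent of $k$. With $\alpha:=sk$ and $\beta:=rk$, we get
\begin{align}\label{eq:AB}
\tr\rho^{\otimes k}A\le2\qquad\text{and}\qquad\tr\sigma^{\otimes k}B\le2^{1-rk}\,.
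\end{align}

Suppose first that $\nu<\frac12$. Put $J:=\lceil\chi^2/\delta\rceil$ and $\ell:=\lceil J/\delta\rceil$, so that $L=O(\delta k\ell)$ and $k\ell=o(\log m)$. Divide the chain into $K=\lfloor m/(k\ell)\rfloor$ intervals of $\ell$ sites and discard the remainder. Apply Lemma~\ref{lem:sample} to these intervals with $O=A^{\otimes\ell}$, whose norm is $m^{o(1)}\le K$. We obtain a state $\omega$ on $N$ sites, with $kN\ge(1-4\delta)m$ and
\begin{align}\label{eq:omega}
\omega\le\frac{2^{y+1}}{1-\eps}\,\sigma^{\otimes kN}\,.
\end{align}
It lies in $\MPS_\chi$, because projecting whole intervals onto vectors does not increase the Schmidt rank at the remaining cuts. For small $\delta$, the average of $\tr\omega A_w$ over the remaining intervals is at most $4^\ell$, since $\ell\ge\delta^{-2}$. We now average~\eqref{eq:walk1} over a decomposition of $\omega$. Concavity of the logarithm and $1\le h\le\delta k$ give
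\begin{align}\label{eq:lower}
\log\tr\omega B^{\otimes N}\ge-O(\delta kN)\,.
\end{align}
By~\eqref{eq:AB} and~\eqref{eq:omega}, the left-hand side is at most $y+N(1-rk)+\log\frac2{1-\eps}$. Hence $y\ge(r-O(\delta))m$.

If $\rho$ is pure, then $p$ is concentrated on one point and $\tr\rho^{\otimes k}F^\dagger F=0$. In this case we apply Lemma~\ref{lem:sample} to single sites with $O=F^\dagger F$, and take $J:=\lceil\chi/\delta\rceil$. For $\nu<1$ we have $L=o(\log m)$, so the second term in~\eqref{eq:walk2} has mean at most $m^{o(1)}$. Thus~\eqref{eq:lower} holds again, and we conclude as before.
\end{proof}

\section{Conditions for transformations with finite memory}\label{sec:cond}

In this section all dichotomies are faithful, and $\sa_i=(\rho_i,\sigma_i)$ acts on $\mathbb C^{d_i}$. Bold letters denote tensor powers, as in $\br_i:=\rho_i^{\otimes n}$.

\subsection{Sufficient condition}

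\begin{theorem}[Achievability]\label{th:ach}
Suppose that $\DD(\sa_1)>\DD(\sa_2)$ for every quantum relative entropy $\DD$. Then streaming channels with a fixed memory transform $\sa_1^{\otimes n}$ into $n-O(\sqrt n)$ copies of $\sa_2$ with vanishing error.
\end{theorem}

\begin{proof}
We first find an exact catalytic transformation, by a separation argument of the kind used in~\cite{fritz}. Consider the rational vector space with one basis vector $[\sa]$ for each dichotomy. For a vector $z$, let $w(z)$ be the infimum of $(D(\scc)-D(\scc'))/k$ over all $k\in\mathbb N$, classical $\scc,\scc'$, and finite lists $(\sbb_i)$, $(\sbb'_j)$ with
\begin{align*}
kz=\sum_j[\sbb'_j]-\sum_i[\sbb_i]\qquad\text{and}\qquad\scc\otimes\bigotimes_i\sbb_i\ \succeq\ \scc'\otimes\bigotimes_j\sbb'_j\,.
\end{align*}
The reverse test shows that $w(z)<\infty$, and monotonicity of $D$ shows that $w(z)>-\infty$. Taking tensor products of transformations shows that $w$ is subadditive and positively homogeneous.

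By the Hahn--Banach theorem there is a $\mathbb Q$-linear real functional $\varphi\le w$ that agrees with $w$ at $z_0:=[\sa_2]-[\sa_1]$. Now $w$ is nonpositive at $\pm([\sa\otimes\sbb]-[\sa]-[\sbb])$, and at $[\sbb]-[\sa]$ if $\sa\succeq\sbb$. Also $w(\pm[\scc])\le\pm D(\scc)$ for classical $\scc$. Hence $\sa\mapsto\varphi([\sa])$ is a quantum relative entropy, and the assumption gives $w(z_0)<0$. Two lists representing $kz_0$ consist of $k$ copies of $\sa_1$ and of $\sa_2$, respectively, together with a common part. We thus find a dichotomy $\se$ with
\begin{align}\label{eq:cat}
\sa_1^{\otimes k}\otimes\se\otimes\scc\ \succeq\ \sa_2^{\otimes k}\otimes\se\otimes\scc'\qquad\text{and}\qquad D(\scc')>D(\scc)\,.
\end{align}

Let $s:=\lceil\sqrt n\rceil$. Since $\rho_1\ne\sigma_1$, some single-copy measurement on $\sa_1$ has positive relative entropy. The device applies it to $O(s)$ inputs. By Proposition~\ref{prop:bst}(i), it can turn the outcomes into $\scc^{\otimes s}$ and the reverse test of $\se$, from which it prepares $\se$. It then works in batches. In each batch it applies~\eqref{eq:cat} $s$ times, and afterwards converts $\scc'^{\otimes s}$ back into $\scc^{\otimes s}$ using Proposition~\ref{prop:bst}(i).

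The copies of $\scc$ and $\scc'$ are stored classically. The quantum memory holds only $\se$ and at most $k$ inputs and $k$ outputs. Every step is exact on the second state. On the first state, only the classical conversions introduce errors, and there are at most $s+1$ of them. The total error is therefore at most $(s+1)2^{-\gamma s}$ for some $\gamma>0$.
\end{proof}

\subsection{Necessary condition}

\begin{theorem}[Converse]\label{th:conv}
Suppose that streaming channels with a fixed memory transform $\sa_1^{\otimes n}$ into $\sa_2^{\otimes n}$ with vanishing error. Then $\DD(\sa_1)\ge\DD(\sa_2)$ for every quantum relative entropy $\DD$.
\end{theorem}

Since $\DD$ need not be asymptotically continuous, we have to extract an exact transformation from the approximate ones. The first step trades the error in trace distance for operator inequalities. It is the only step that uses the bound on the memory.

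\begin{lemma}\label{lem:weak}
Under the assumption of Theorem~\ref{th:conv}, for every $\delta>0$ and all large $n$ there is a completely positive map $\Lambda$ with
\begin{align}\label{eq:weak}
\tr\Lambda(\br_1)=1\,,\quad\Lambda^\dagger(\id)\le2^{\delta n}\id\,,\quad\Lambda(\br_1)\le2^{\delta n}\br_2\,,\quad\Lambda(\bs_1)\le2^{\delta n}\bs_2\,.
\end{align}
\end{lemma}

\begin{proof}
We take $\delta<1$ and prove the claim with $8\delta$ in place of $\delta$. Completely positive maps $\Lambda$ correspond bijectively to operators $Y_\Lambda\ge0$ on the $N=2n$ input and output sites, through
\begin{align}\label{eq:choi}
\tr\Lambda(S)Z=\tr Y_\Lambda(\tilde S\otimes Z)\,,\qquad\tilde S:=\big(\br_1^{-1/2}S\br_1^{-1/2}\big)^{\mathsf T}\,.
\end{align}
We use the tilde in the same way on a single site. Let $\cE$ be the given streaming channel and $\eps_n$ its error. By (S1), $Y_{\cE}\in\MPS_\chi$.

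By compactness, there are finite sets of invertible states on $\mathbb C^{d_1}$ and on $\mathbb C^{d_2}$ such that every state is at most $2^\delta$ times a member. For $S$ in these sets, consider the product operators $M$ whose factors on each input and each output site are
\begin{align*}
\text{(a)}\ \ \tilde S,\ \id\,;\qquad\text{(b)}\ \ \id,\ \rho_2^{-1/2}S\rho_2^{-1/2}\,;\qquad\text{(c)}\ \ \tilde\sigma_1,\ \sigma_2^{-1/2}S\sigma_2^{-1/2}\,.
\end{align*}
Let $r$ be their number, and let $c\ge1$ bound their factors as in Proposition~\ref{prop:product}. Choose $k_0$ such that $8rk^3\le2^{\delta k}$ for all $k\ge k_0$, and let $k_1$ be given by that proposition.

For type (c), exactness on $\bs_1$ gives $\tr Y_\cE M=1$. For type (a), trace preservation gives $\tr Y_\cE M_I=1$ on every interval. For type (b), we have $\tr Y_\cE M_I\le1+\eps_n2^{ck_1}\le2$ when $|I|\le k_1$ and $n$ is large. Hence some pure component $\psi$ of $Y_\cE$, of bond dimension at most $\chi$, satisfies
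\begin{align*}
\sum_{M\text{ of type (c)}}\tr\psi M+\sum_{M\text{ of type (a),(b)}}\ \sum_{|I|\le k_1}\frac{\tr\psi M_I}{N|I|^2}\le4r\,.
\end{align*}

Apply Proposition~\ref{prop:product} to $\psi$, and let $\Lambda$ correspond to the state $Y:=\bigotimes_IY_I$. Then $\tr\Lambda(\br_1)=1$. For type (c),~\eqref{eq:product} gives $\log\tr YM\le\delta N+\log4r$. For the other types, note that there are between $N/(2k)$ and $N/k$ intervals of full length. The average of $\tr\psi M_I$ over them is at most $8rk^3\le2^{\delta k}$. Using $Y_I\le2^{\delta k}\psi_I$ and concavity, we get $\log\tr YM\le2\delta N+2ck_1$.

So $\tr YM\le2^{6\delta n}$ for all three types when $n$ is large. For arbitrary states $S$ the bound becomes $2^{7\delta n}$. Averaging $\Lambda$ over permutations of its inputs and of its outputs leaves these expectations unchanged. The operator inequalities now follow from~\eqref{eq:definetti}.
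\end{proof}

After division by $2^{\delta n}$, this map is an operation that succeeds on $\br_1$ with probability $2^{-\delta n}$. The second step raises the probability to nearly one. A step with a similar purpose, based on approximate matrix units, appears in~\cite[Section 5]{roy}. We use polynomial filters, in the spirit of~\cite{kuwahara}. The first ingredient is a smoothed typical projector that distorts $\bs$ only slightly.

\begin{lemma}\label{lem:filter}
Let $(\rho,\sigma)$ be faithful and let $\kappa>0$ be small enough. For large $n$ there are a symmetric projector $\Pi$ and a symmetric operator $0\le Q\le\id$, commuting with each other and with $\br$, such that
\begin{align}
\tr\br\,Q^2\to1\,,\qquad\|(\id-\Pi)Q\|\le2^{-c_0\kappa^2n}\,,\qquad\big\|\bs^{-1/2}Q\,\bs^{1/2}\big\|\le2^{\sqrt\kappa\,n}\,.
\end{align}
Moreover, $\Pi S\Pi\le2^{o(n)}\br$ uniformly over symmetric states $S$.
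\end{lemma}

\begin{proof}
Let $p_1\ge\dots\ge p_d>0$ be the eigenvalues of $\rho$, and let $\mu$ denote the type of a string in its eigenbasis, with $\sum_l\mu_l=n$. The type projectors commute with the $P_\lambda$. Let $G$ be the operator with value
\begin{align*}
\sum_{i=1}^d\sum_{l\le i}(\lambda_l-\mu_l)
\end{align*}
on their joint eigenspaces. Each inner sum is nonnegative, because $\lambda$ is the highest weight. Hence the spectrum of $G$ lies in $\{0,\dots,dn\}$.

Let $P$ be the sum of the $P_\lambda$ with $\|\lambda-np\|_1\le n^{2/3}$. Take $f$ from~\eqref{eq:poly} with $K=dn$ and $t=2dn^{2/3}$, and put $\Pi:=P\,1_{\{G\le t\}}$ and $Q:=Pf(G)$. The bound on $(\id-\Pi)Q$ is immediate. In the state $\br$, both $\lambda$ and $\mu$ are within $n^{2/3}$ of $np$ with probability tending to one~\cite{keyl}. Thus $\tr\br\,Q^2\to1$. On the range of $\Pi$, both are $np+O(n^{2/3})$. The eigenvalues of $\br$ and of $\Omega$ there are therefore $2^{-nH(p)+o(n)}$, and $S\le\Omega$ gives the last claim.

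Finally, $G$ is a combination of the $P_\lambda$ plus a sum of $n$ single-site terms, and the $P_\lambda$ commute with $\bs$. So $\|\bs^{-1/2}G\bs^{1/2}\|=O(n)$. Newton's formula then gives, for a constant $C$,
\begin{align*}
\big\|\bs^{-1/2}Q\,\bs^{1/2}\big\|\le\sum_{j\le\kappa dn}\frac{(Cn)^j}{j!}\le2^{O(\kappa\log(1/\kappa))n}\,,
\end{align*}
which is at most $2^{\sqrt\kappa\,n}$ for small $\kappa$.
\end{proof}

\begin{lemma}\label{lem:amp}
For every $\eta\in(0,1)$ there is $\delta>0$ such that, for large $n$, the existence of a map satisfying~\eqref{eq:weak} implies the existence of a completely positive map $\Lambda'$ with
\begin{align}\label{eq:strong}
\tr\Lambda'(\br_1)\ge1-\eta\,,\quad\Lambda'^\dagger(\id)\le\id\,,\quad\Lambda'(\br_1)\le\br_2\,,\quad\Lambda'(\bs_1)\le2^{\eta n}\bs_2\,.
\end{align}
\end{lemma}

\begin{proof}
Choose a small $\kappa$ with $6\sqrt\kappa\le\eta$, then a small $\zeta\le\kappa$ with $\sqrt\zeta<c_0\kappa^2$, and put $\delta:=c_0\zeta^2/6$. We may assume that $\Lambda$ is invariant under permutations of its inputs and, separately, of its outputs.

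Let $\mathcal K$ be the space of operators from $\mathbb C^{d_1}$ to $\mathbb C^{d_2}\otimes\mathbb C^{d_1d_2}$, where the last factor is an environment. On $\mathcal K^{\otimes n}$ we use the inner product $\langle V,V'\rangle:=\tr\br_1V^\dagger V'$, its norm $|V|$, and three further norms:
\begin{align*}
\|V\|_{\id}^2&:=\max_S\tr VSV^\dagger\,,\\
\|V\|_\rho^2&:=\max_S\tr V\br_1V^\dagger\,\br_2^{-1/2}S\br_2^{-1/2}\,,\\
\|V\|_\sigma^2&:=\max_S\tr V\bs_1V^\dagger\,\bs_2^{-1/2}S\bs_2^{-1/2}\,.
\end{align*}
The maxima run over symmetric states. Let $\Lambda_V$ be the map with Stinespring operator $V$, averaged over input and output permutations. The three squared norms are the best constants in the three operator inequalities of~\eqref{eq:weak} for $\Lambda_V$. Let $U\in\mathcal K$ be an isometry that moves the input to the environment and prepares a purification of $\rho_2$. Then $|U^{\otimes n}|=\|U^{\otimes n}\|_{\id}=\|U^{\otimes n}\|_\rho=1$.

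\emph{Step 1: overlap with $U^{\otimes n}$.} The state $Y:=Y_\Lambda$ of~\eqref{eq:choi} is at most $\Omega\otimes\Omega$. By~\eqref{eq:weak}, its marginals are at most $2^{\delta n}\br_1^{\mathsf T}$ and $2^{\delta n}\br_2$. Let $R$ be the tensor product of the spectral projectors $\{\br_1^{\mathsf T}\ge2^{-2\delta n}\Omega\}$ and $\{\br_2\ge2^{-2\delta n}\Omega\}$. Since $\Omega$ has polynomial trace, $\tr YR\to1$. Moreover, $RYR\le2^{4\delta n}\br_1^{\mathsf T}\otimes\br_2$. Hence
\begin{align*}
\Big\|\sqrt Y\sqrt{\br_1^{\mathsf T}\otimes\br_2}\Big\|_1\ge2^{-2\delta n}\Big\|\sqrt Y\sqrt{RYR}\Big\|_1=2^{-2\delta n}\tr YR\ge2^{-3\delta n}\,.
\end{align*}
As $V$ runs over the Stinespring operators of $\Lambda$, the vectors $V\br_1^{1/2}$ run over the purifications of $Y$. The vector $U^{\otimes n}\br_1^{1/2}$ purifies $\br_1^{\mathsf T}\otimes\br_2$. By Uhlmann's theorem we can choose $V$ with $\langle U^{\otimes n},V\rangle\ge2^{-3\delta n}$. Note that $|V|=1$.

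\emph{Step 2: extracting $U^{\otimes n}$.} Let $\pi$ be the orthogonal projection of $\mathcal K$ onto the complement of $U$. Put $\mathcal N:=\sum_{i=1}^n\pi_i$, where $\pi_i$ acts on the $i$th factor. This operator has spectrum $\{0,\dots,n\}$, and its kernel is spanned by $U^{\otimes n}$. Take $f$ from~\eqref{eq:poly} with $K=n$, $t=0$ and $\zeta$ in place of $\kappa$, and define
\begin{align*}
V':=\frac{f(\mathcal N)V}{f(0)\,\langle U^{\otimes n},V\rangle}=:U^{\otimes n}+W\,.
\end{align*}
Then $|W|\le2^{1-c_0\zeta^2n/2}$. We claim that each of the three other norms of $V'$ is at most $2^{\sqrt\zeta\,n}$.

By~\eqref{eq:definetti}, we lose only a polynomial factor if we restrict the maxima to tensor powers $S^{\otimes n}$. We lose a further factor $(1+\zeta)^n$ if we replace $S$ by $(S+\zeta\id/d)/(1+\zeta)$, where $d$ is its dimension. For such a state, the expression being maximized is the square of a tensor power of a Hilbert norm on $\mathcal K$. In that Hilbert norm, $\pi$ is bounded by $C/\sqrt\zeta$ for a constant $C$. Since $\binom{\mathcal N}j=\sum_{|I|=j}\prod_{i\in I}\pi_i$, Newton's formula bounds $f(\mathcal N)$ by
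\begin{align*}
\sum_{j\le\zeta n}\binom nj\big(2C/\sqrt\zeta\big)^j\le2^{O(\zeta\log(1/\zeta))n}\,.
\end{align*}
Together with~\eqref{eq:weak} and Step~1, this proves the claim for small $\zeta$.

\emph{Step 3: suppressing $W$.} Let $\Pi_i,Q_i$ be given by Lemma~\ref{lem:filter} for $\sa_i$, and put $V'':=Q_2V'Q_1$. Splitting $Q_1=\Pi_1Q_1+(\id-\Pi_1)Q_1$ gives
\begin{align*}
\|Q_2WQ_1\|_{\id}\le2^{o(n)}|W|+2^{-c_0\kappa^2n}\|W\|_{\id}\longrightarrow0\,.
\end{align*}
Here we used $\Pi_1S\Pi_1\le2^{o(n)}\br_1$ and $\|W\|_{\id}\le1+2^{\sqrt\zeta\,n}$. Splitting $Q_2$ instead, and using $Q_1\br_1Q_1\le\br_1$, gives $\|Q_2WQ_1\|_\rho\to0$ in the same way. Also $|Q_2WQ_1|\le|W|\to0$.

The main term $Q_2U^{\otimes n}Q_1$ is bounded by one in $\|\cdot\|_{\id}$ and $\|\cdot\|_\rho$. It satisfies $|Q_2U^{\otimes n}Q_1|^2=\tr\br_1Q_1^2\,\tr\br_2Q_2^2\to1$. Lastly,
\begin{align*}
\|V''\|_\sigma\le\big\|\bs_2^{-1/2}Q_2\bs_2^{1/2}\big\|\,\|V'\|_\sigma\,\big\|\bs_1^{-1/2}Q_1\bs_1^{1/2}\big\|\le2^{\eta n/2}\,.
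\end{align*}
Thus $\Lambda':=(1-\eta/2)\Lambda_{V''}$ satisfies~\eqref{eq:strong} for large $n$.
\end{proof}

The third step is a one-shot statement. It completes such a map to an exact transformation, with the help of classical dichotomies.

\begin{lemma}\label{lem:exact}
Let $\eta\in(0,\frac12)$, $w\ge0$ and $C:=D_{\max}(\rho_2\|\sigma_2)$. Suppose that a completely positive map satisfies $\tr\Lambda(\rho_1)\ge1-\eta$, $\Lambda^\dagger(\id)\le\id$, $\Lambda(\rho_1)\le\rho_2$ and $\Lambda(\sigma_1)\le2^w\sigma_2$. Then every quantum relative entropy satisfies
\begin{align}
\DD(\sa_2)\le\DD(\sa_1)+w+3\eta C+3\,.
\end{align}
\end{lemma}

\begin{proof}
Let $\scc'$ be the pair of distributions $(1-\eta,\eta)$ and $(2^{-C-1},1-2^{-C-1})$, and put $(\rho',\sigma'):=\sa_2\otimes\scc'$. Then $D(\scc')\ge C-\eta C-1$ and $\rho'\le2^{2C+1}\sigma'$. The channel
\begin{align*}
\mathcal F(X):=\Lambda(X)\otimes\proj1+\big(\tr X-\tr\Lambda(X)\big)\,\rho_2\otimes\proj2
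\end{align*}
satisfies $(1-\eta)\mathcal F(\rho_1)\le\rho'$ and $\mathcal F(\sigma_1)\le2^{w+C+1}\sigma'$. Put $p_0:=1-2\eta$ and $q_0:=2^{-w-C-2}$. The remainders $\rho'':=\rho'-p_0\mathcal F(\rho_1)$ and $\sigma'':=\sigma'-q_0\mathcal F(\sigma_1)$ satisfy $0<\rho''\le2^{2C+2}\sigma''$.

Decompose them as in~\eqref{eq:reverse}, with letters $x\ne0$. Adding the letter $0$ gives a faithful classical dichotomy $\scc=(p,q)$ with
\begin{align*}
D(\scc)\le(1-2\eta)(w+C+2)+2\eta(2C+2)\le w+C+2\eta C+2\,.
\end{align*}
Applying $\mathcal F$ on the letter $0$ and preparing $\phi_x$ on the letter $x$ shows that $\sa_1\otimes\scc\succeq\sa_2\otimes\scc'$. Hence $\DD(\sa_2)-\DD(\sa_1)\le D(\scc)-D(\scc')$, which gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:conv}]
For $\eta\in(0,\frac12)$ and large $n$, Lemmas~\ref{lem:weak} and~\ref{lem:amp} provide a map satisfying~\eqref{eq:strong}. Lemma~\ref{lem:exact}, applied to $n$ copies, gives
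\begin{align*}
\DD(\sa_2)\le\DD(\sa_1)+\eta+3\eta D_{\max}(\rho_2\|\sigma_2)+3/n\,.
\end{align*}
We let $n\to\infty$ and then $\eta\to0$.
\end{proof}

\section{Rates for streaming transformations}\label{sec:rates}

Call $R\ge0$ \emph{achievable with finite memory} if, for some $\chi$ independent of $n$, streaming channels with memory $\chi$ transform $\sa_1^{\otimes n}$ into $\sa_2^{\otimes\lfloor Rn\rfloor}$ with vanishing error. The memory may depend on $R$. Let $R^{\mathrm{fin}}(\sa_1\to\sa_2)$ be the supremum of these rates.

\begin{theorem}[Rate with finite memory]\label{th:rate}
Let $\sa_1$ and $\sa_2$ be faithful dichotomies with $\rho_2\ne\sigma_2$. Then
\begin{align}
R^{\mathrm{fin}}(\sa_1\to\sa_2)=\inf_\DD\frac{\DD(\rho_1\|\sigma_1)}{\DD(\rho_2\|\sigma_2)}\,,
\end{align}
where the infimum runs over all quantum relative entropies.
\end{theorem}

\begin{remark}
Two nontrivial faithful dichotomies are thus reversibly interconvertible with finite memory if and only if this ratio is the same for all $\DD$. If one of them is classical and the other is $\sa$, the product of the two rates is $D(\sa)/\widehat D(\sa)$. This is less than one for every non-commuting $\sa$.
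\end{remark}

\begin{proof}
The denominators are at least $D(\sa_2)>0$. Let $u,v\in\mathbb N$. By (S3), we may treat $\sa_1^{\otimes v}$ and $\sa_2^{\otimes u}$ as single systems. If $u/v$ is below the infimum, Theorem~\ref{th:ach} shows that every rate below $u/v$ is achievable. If $u/v$ is achievable, Theorem~\ref{th:conv} gives $v\,\DD(\sa_1)\ge u\,\DD(\sa_2)$ for all $\DD$. Both inequalities follow by approximation with rationals.
\end{proof}

We now let the memory grow. Let $R^{\eps,\chi}(n)$ be the largest $m/n$ for which a streaming channel with memory $\chi$ transforms $\sa_1^{\otimes n}$ into $\sa_2^{\otimes m}$ with error $\eps$.

\begin{theorem}[Memory threshold]\label{th:threshold}
Let $\sa_1$ and $\sa_2$ be dichotomies, not necessarily faithful, with $\rho_2\ne\sigma_2$. Let $\eps\in(0,1)$.
\begin{enumerate}[(i)]
\item Suppose that $\chi_n\le(\log n)^\nu$ for large $n$, where $\nu<\frac12$, or $\nu<1$ if $\rho_2$ is pure. Then
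\begin{align}\label{eq:below}
\limsup_{n\to\infty}R^{\eps,\chi_n}(n)\le\frac{\widehat D(\rho_1\|\sigma_1)}{\widehat D(\rho_2\|\sigma_2)}\,.
\end{align}
If $\sa_1$ is classical, the limit exists and equals this bound, even for $\chi_n=1$.
\item Suppose that $\chi_n/\log n\to\infty$. Then
\begin{align}
\lim_{n\to\infty}R^{\eps,\chi_n}(n)=\frac{D(\rho_1\|\sigma_1)}{D(\rho_2\|\sigma_2)}\,.
\end{align}
\end{enumerate}
\end{theorem}

\begin{proof}
We start with (i). Suppose that $R>0$ and that streaming channels $\cE_n$ produce $m=\lfloor Rn\rfloor$ copies with error $\eps$ for infinitely many $n$. Fix $\delta>0$. Restrict the reverse test of $\sa_1^{\otimes n}$ to the strings with $\sum_i\log\lambda_{x_i}\le n(\widehat D(\sa_1)+\delta)$, and normalize. This gives a mixture $\rho'$ of pure product states with
\begin{align*}
T(\rho',\rho_1^{\otimes n})\to0\qquad\text{and}\qquad\rho'\le2^{n(\widehat D(\sa_1)+\delta)+1}\sigma_1^{\otimes n}\,.
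\end{align*}
By (S1), the state $\cE_n(\rho')$ lies in $\MPS_{\chi_n}$. It is within $\eps+o(1)$ of $\rho_2^{\otimes m}$, and it obeys the same bound relative to $\sigma_2^{\otimes m}$. Proposition~\ref{prop:aep}, with slightly larger $\eps$ and $\nu$, gives $R\widehat D(\sa_2)\le\widehat D(\sa_1)+\delta$. This proves~\eqref{eq:below}.

If $\sa_1$ is classical, the device measures each input in the common eigenbasis. It converts the outcomes into copies of the reverse test of $\sa_2$ by Proposition~\ref{prop:bst}(i), and writes the states $\phi_x$. This needs no quantum memory and achieves every rate below $D(\sa_1)/\widehat D(\sa_2)$.

In (ii), the upper bound is Proposition~\ref{prop:bst}(ii). For the lower bound we use typical subspaces on blocks of $\ell$ outputs, taking care that both states to be prepared have small bond dimension. Write $\sigma_2=\sum_as_a\proj a$, $u:=-\tr\rho_2\log\sigma_2$ and $H_2:=-\tr\rho_2\log\rho_2$. Fix $\delta>0$ and put $e(a):=\lceil-\delta^{-1}\log s_a\rceil$. Let $\Pi$ project onto the strings with $\delta\sum_ie(a_i)\le\ell(u+2\delta)$. Then
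\begin{align*}
\sigma_2^{\otimes\ell}\ge b\,\Pi\qquad\text{for }b:=2^{-\ell(u+2\delta)}\,.
\end{align*}
Partial sums of $e$ take $O(\ell)$ values, so $\Pi$ maps product vectors to vectors of bond dimension $O(\ell)$.

Let $\bar\rho$ be the part of $\rho_2^{\otimes\ell}$ with eigenvalues at most $2^{-\ell(H_2-\delta)}$. Put $z:=\tr\Pi\bar\rho$ and $\tilde\rho:=\Pi\bar\rho\,\Pi/z$. By Hoeffding's inequality and the gentle measurement lemma, $z\ge\frac12$ and $T(\tilde\rho,\rho_2^{\otimes\ell})\le2^{-\gamma\ell}$ for some $\gamma>0$ and all large $\ell$. With $\mu:=2^{-\ell(D(\sa_2)+3\delta)-1}$, we have
\begin{align*}
\sigma_2^{\otimes\ell}-\mu\tilde\rho=\big(\sigma_2^{\otimes\ell}-b\,\Pi\big)+\Pi\Big(b\,\id-\frac\mu z\,\bar\rho\Big)\Pi\,.
\end{align*}
Each bracket is positive and diagonal in a product basis. So both $\tilde\rho$ and $(\sigma_2^{\otimes\ell}-\mu\tilde\rho)/(1-\mu)$ lie in $\MPS_{O(\ell)}$. By (S2), memory $O(\ell)$ suffices to turn the classical dichotomy $\scc:=((1,0),(\mu,1-\mu))$ into $(\tilde\rho,\sigma_2^{\otimes\ell})$.

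Now let $0<R<(D(\sa_1)-\delta)/(D(\sa_2)+3\delta)$ and $\ell:=\lceil\gamma^{-1}\log n\rceil$. By the Hiai--Petz theorem, measuring the inputs in blocks of some fixed size yields relative entropy at least $D(\sa_1)-\delta$ per copy. All R\'enyi divergences of $\scc$ equal $-\log\mu$. Hence Proposition~\ref{prop:bst}(i) converts the outcomes into $\lceil Rn/\ell\rceil$ copies of $\scc$ with vanishing error. Writing one block for each copy adds an error of at most $\lceil Rn/\ell\rceil/n\to0$. The memory is $O(\log n)$, which is at most $\chi_n$ for large $n$. Since $\delta$ is arbitrary, the proof is complete.
\end{proof}

\section{Applications to resource theories}\label{sec:app}

Consider the resource theory of athermality, with Hamiltonian $\mathcal H$, inverse temperature $\beta$ and Gibbs state $\gamma=e^{-\beta\mathcal H}/Z$. A thermal machine with a finite quantum working medium and arbitrary classical control is a streaming channel that maps Gibbs states to Gibbs states. For full-rank states and vanishing error, Theorem~\ref{th:rate} shows that its conversion rates are governed by the whole family of free energies $\DD(\rho\|\gamma)$. These laws differ from the R\'enyi second laws of~\cite{brandao}. They all coincide on states that commute with $\mathcal H$, so they constrain only transformations that involve coherence between energy levels.

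Work can be counted in pure degenerate qubits, each worth $\beta^{-1}\ln2$. Such a qubit is the classical dichotomy $(\proj0,\id/2)$, which is also the unit of asymmetric distinguishability in~\cite{wangwilde}. By measuring in blocks, finite machines extract arbitrarily close to $D(\rho\|\gamma)$ units per copy of $\rho$. By Theorem~\ref{th:threshold}(i), they need $\widehat D(\rho\|\gamma)$ units per copy to prepare $\rho$, at any constant error. A cycle through independent copies of $\rho$ therefore dissipates at least
\begin{align}
\frac{\ln2}\beta\,\big(\widehat D(\rho\|\gamma)-D(\rho\|\gamma)\big)
\end{align}
per copy in the limit of a long stream. This is positive whenever $\rho$ does not commute with $\mathcal H$.

For a pure state $\psi$, the dissipated work is $\beta^{-1}\ln\langle\psi|e^{\beta\mathcal H}|\psi\rangle-\langle\psi|\mathcal H|\psi\rangle$. As an example, take a qubit with energy gap $\Delta\gg\beta^{-1}$ in an equal superposition. It stores work of about $\Delta/2$, but a finite machine pays about $\Delta$ to prepare it. In this case the loss is unchanged up to $\nu\log\log n$ qubits of memory for every $\nu<1$, and it disappears at $\log\log n+\omega(1)$ qubits.

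\section{Discussion}\label{sec:disc}

For mixed targets, Theorem~\ref{th:threshold} locates the critical number of qubits only within a factor of two. The gap comes from Lemma~\ref{lem:list}. Tracking two operators needs lists of size $\chi^2$, whereas one operator suffices for pure targets. We expect this to be an artifact of the proof.

\begin{conjecture}
The bound~\eqref{eq:below} holds for every $\nu<1$ and every target $\sa_2$ with $\rho_2\ne\sigma_2$.
\end{conjecture}

We have proved Theorem~\ref{th:rate} for faithful dichotomies, vanishing error and bounded memory. It is open whether the same formula holds at constant error and up to the doubly logarithmic threshold, as it does for classical sources. It is also open how to compute the infimum when both pairs are non-commuting. The representation of quantum relative entropies in~\cite{roy} is a natural starting point for that question.

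\end{document}
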